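# Ultrametric matrices and the degree of the free energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The derivatives of a replica free energy at an $R$-step Parisi matrix are invariant under the residual symmetry group. We determine when the full permutation symmetry of a polynomial free energy implies more than this. For block ratios at least 4, a generic Parisi matrix and fixed $m$, the least degree at which the derivatives up to order $m$ can take all values allowed by the residual group is $(2m-1)\log_2R+O(\log\log R)$. The lower bound holds at every Parisi matrix. The upper bound fails at some, where the degree is linear in $R$.*

## 1 Introduction

In the replica method [1] the free energy $F$ is a function on the space $\mathcal Q$ of real symmetric $n\times n$ matrices with zero diagonal, and it is invariant under the symmetric group $S_n$. Parisi's Ansatz starts from block sizes $n=p_0>p_1>\dots>p_{R+1}=1$. As in [2], we assume that the ratios $p_{j-1}/p_j$ are integers not smaller than 4.

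A replica is then a string of $R+1$ digits, the $j$-th of which takes $p_{j-1}/p_j$ values. The overlap $\alpha\cap\beta$ is the length of the common initial part of two strings, and a *$k$-block* is a class of the relation $\alpha\cap\beta\ge k$. A Parisi matrix has entries $q_{\alpha\beta}=q_{\alpha\cap\beta}$, with $q_{R+1}=0$. The permutations preserving all overlaps form the residual group $H$, an iterated wreath product. Two tuples of replicas lie in the same $H$-orbit exactly when they have the same overlaps.

The Hessian of $F$ at a Parisi matrix commutes with $H$, and symmetric operators with this property are called ultrametric. Temesvári, De Dominicis and Kondor [2] block-diagonalized them. Bántay and Zala [3] derived the block structure from the decomposition of $\mathcal Q$ under $H$, and proposed treating the higher derivatives in the same way. Both papers use only $H$. Since $F$ is invariant under all of $S_n$, one may hope for more, and for $R\to\infty$ the full symmetry does yield Ward identities [4].

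We ask how far the analysis of [3] can be improved at finite $R$, when $F$ is a polynomial of degree $d$ as in a truncated Landau expansion. For the Hessian the answer changes at $d\approx3\log_2R$. Below this degree the Hessian obeys linear relations that $H$ does not explain. Above it, at a generic Parisi matrix, every ultrametric matrix is the Hessian of a free energy stationary there, so no improvement is possible. For derivatives up to order $m$ the factor 3 becomes $2m-1$.

Without a bound on the degree, statements of this kind are classical: see Abud and Sartori [5] for gradients and Lovász [6] for invariant tensors. Related degree bounds for general finite groups are given in [7] in terms of the order of the group. In our setting, Lagrange interpolation gives an upper bound of order $R$, and counting invariants gives a lower bound of order $\log R/\log\log R$. We know of no sharper earlier estimate.

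The proof identifies the invariants, restricted to Parisi matrices, with the iterated integrals of a plane polygon. Sources for the ingredients are given where they are used.

## 2 Ultrametric vertices

Let $\mathcal L\subset\mathcal Q$ be the $(R+1)$-dimensional space of Parisi matrices. Let $U_m$ be the space of $H$-invariant homogeneous polynomials of degree $m$ on $\mathcal Q$. We call its elements *ultrametric vertices* of order $m$. Those of order 2 are the quadratic forms of ultrametric matrices.

From now on a free energy is an $S_n$-invariant polynomial on $\mathcal Q$. Its expansion at $q\in\mathcal L$ is
$$F(q+y)=F_0+F_1(y)+F_2(y)+\cdots,\qquad F_m\in U_m .$$
Let $U_m(q,d)$ be the space of the $F_m$ arising from free energies of degree at most $d$. Let $d_m(q)$ be the least $d$ for which $(F_0,\dots,F_m)$ ranges over all of $U_0\oplus\dots\oplus U_m$, or $\infty$ if there is none.

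We need the number of binary Lyndon words of length at most $d$,
$$\Lambda(d)=\sum_{j=1}^d\frac1j\sum_{k\mid j}\mu(k)\,2^{j/k}\asymp \frac{2^d}{d}.$$
Throughout, $\ell$ is the least integer with $\Lambda(\ell)\ge R+2$. Thus $\ell=\log_2R+\log_2\log_2R+O(1)$.

**Theorem.** *Fix $m\ge1$. Let $R\ge2m$, and let the block ratios be any integers $\ge4$. The constants $C_m$ below depend on $m$ only.*

*(a) For every $q\in\mathcal L$ and every $d$,*
$$\dim U_m(q,d)\le C_m(d+1)^{2m-1}2^d,\qquad\text{whereas}\qquad \dim U_m\ge\binom{R+1}{2m-1}.$$

*(b) For all $q\in\mathcal L$ outside the zero set of a nonzero polynomial,*
$$d_1(q)=\ell,\qquad d_m(q)\le(2m-1)(\ell-1)+5m .$$

*(c) If $q_0,\dots,q_R$ are distinct, then $d_m(q)\le(3m-1)R+m$. If all block ratios are equal and $q_k=1-p_k/n$ for $0\le k\le R$, then $d_m(q)\ge R/2+1$.*

Parts (a) and (b) give, for generic $q$,
$$\big|\,d_m(q)-(2m-1)\log_2R\,\big|\le(2m-1)\log_2\log_2R+C_m. \tag{1}$$
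The lower bound contained in (1) holds for every $q$.

## 3 The computation of $d_m(q)$

We treat the values of the invariants first, then their gradients, and then the higher vertices. Four of the lemmas are proved in the appendices.

### 3.1 The $m=0$ case

Graphs may have loops and multiple edges. For a graph $G=(V,E)$ with terminals $v_1,\dots,v_r\in V$, not necessarily distinct, and a symmetric matrix $x$, put
$$Z_G(x;\alpha_1,\dots,\alpha_r)=\sum_{\substack{\phi:V\to\{1,\dots,n\}\\ \phi(v_s)=\alpha_s}}\ \prod_{uv\in E}x_{\phi(u)\phi(v)} .$$
The $Z_G$ with no terminals and at most $d$ edges span the free energies of degree at most $d$. Indeed, the average of a monomial is a multiple of such a sum over injective $\phi$, and Möbius inversion removes the injectivity.

Let $J_k(\alpha,\beta)$ be the indicator of $\alpha\cap\beta\ge k$. With $q_{-1}=0$,
$$q=\sum_{k=0}^{R+1}\Delta_kJ_k,\qquad \Delta_k=q_k-q_{k-1}.$$
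Substituting this in $Z_G$ gives a sum over labellings $f:E\to\{0,\dots,R+1\}$, each with weight $\prod_e\Delta_{f(e)}$.

Put $E_j=\{e:f(e)\ge j\}$. A map $\phi$ contributes to the term $f$ exactly when, for each $j\ge1$, its $j$-th digit is constant on the components of $(V,E_j)$. Such maps exist exactly when $f$ is *consistent*, meaning that $\alpha_s\cap\alpha_t\ge j$ whenever $v_s$ and $v_t$ are connected in $(V,E_j)$. Their number is then
$$\prod_{j=1}^{R+1}\Big(\frac{p_{j-1}}{p_j}\Big)^{c_j}=n^{c_0}\prod_{e\in\Theta}p_{f(e)} . \tag{2}$$
Here $c_j$ counts the components of $(V,E_j)$ that contain no terminal. To obtain the forest $\Theta$, identify all terminals, scan the edges in any order of nonincreasing label, and keep those that close no cycle. The equality in (2) follows from $c_j=c_0+|\Theta\setminus E_j|$.

Let $\Gamma=(\xi(t),\eta(t))$, $0\le t\le1$, be the polygon that starts at the origin and has successive sides
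$$\Delta_k\,(1,p_k),\qquad k=R+1,R,\dots,0 .$$
For a word $w$ of length $j$ in two letters $a,b$, let $S_w(\Gamma)$ be the integral over $t_1<\dots<t_j$ whose $i$-th factor is $\mathrm d\xi(t_i)$ or $\mathrm d\eta(t_i)$, according as the $i$-th letter is $a$ or $b$. These integrals form Chen's signature [8, 9],
$$S(\Gamma)=\sum_wS_w(\Gamma)\,w=e^{\Delta_{R+1}X_{R+1}}\cdots e^{\Delta_0X_0},\qquad X_k=a+p_kb .$$

An ordering $\sigma$ of $E$ defines a word $w(\sigma)$: scan the edges in that order, writing $b$ for an edge that is kept and $a$ for one that closes a cycle. For connected $G$ with one terminal,
$$Z_G(q;\gamma)=\tau_G(\Gamma):=\sum_\sigma S_{w(\sigma)}(\Gamma). \tag{3}$$
To see this, write $\tau_G$ as an integral over times $(t_e)\in[0,1]^E$, with the edges scanned in order of time. On the region where each $t_e$ lies on the side $f(e)$, the integral is $\prod_e\Delta_{f(e)}\prod_{e\in\Theta}p_{f(e)}$, in agreement with (2).

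The formal sum $\sum_\sigma w(\sigma)$ is Derksen's invariant of the cycle matroid of $G$ [10]. The sum over labellings is a form of Wakefield's chain Tutte polynomial, which is related to Derksen's invariant in [11].

For $r\ge1$ terminals, let $k_1<\dots<k_h$ be the distinct overlaps smaller than $R+1$ among $\alpha_1,\dots,\alpha_r$. Then $h\le r-1$. The *shape* of the tuple is its overlap matrix with $k_i$ replaced by $i$ and $R+1$ by $h+1$. The number of shapes is bounded in terms of $r$.

Cut the set of labels into the intervals $[0,k_1],(k_1,k_2],\dots,(k_h,R+1]$, and cut $\Gamma$ into the corresponding pieces $\Gamma_0,\dots,\Gamma_h$. The consistency of $f$ depends only on the shape and on the interval containing each $f(e)$. The argument for (3), applied to each consistent assignment of edges to intervals, therefore gives
$$Z_G(q;\alpha_1,\dots,\alpha_r)=\sum_{|w_0|+\dots+|w_h|=|E|}c(w_0,\dots,w_h)\prod_{i=0}^hS_{w_i}(\Gamma_i). \tag{4}$$
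The coefficients depend on $G$, $n$ and the shape, but not on $k_1,\dots,k_h$.

Formula (3) has a converse.

**Lemma 1.** *For each word $w$ there is a linear combination of the $\tau_G$, with $G$ connected and having $|w|$ edges, that equals $S_w$ on every plane polygon.*

This can be deduced from the results of Derksen and Fink [12] and Ferroni and Schröter [13] on valuations of matroids. Appendix A gives a direct proof.

### 3.2 The $m=1$ case

If words longer than $d$ are discarded, signatures lie in the free nilpotent Lie group $\mathcal G_d$ on the generators $a,b$. Its dimension is $\Lambda(d)$ by Witt's formula [9].

**Lemma 2.** *Let $Y_1,\dots,Y_h$ be nonzero linear combinations of $a,b$, any two consecutive ones independent, and let $h\le\Lambda(d)$. Outside the zero set of a nonzero polynomial in $s_2,\dots,s_{h-1}$, the $h$ partial derivatives of $e^{s_1Y_1}\cdots e^{s_hY_h}\in\mathcal G_d$ are linearly independent.*

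For $0\le i\le R+1$ consider the following element of $\mathcal G_\ell$, the last factor being omitted when $i=0$:
$$\Psi_i=e^{s_{R+1}X_{R+1}}\cdots e^{s_iX_i}\;e^{s_{i-1}(a+\frac12p_{i-1}b)} . \tag{5}$$
We call $q$ *generic* if two conditions hold:

- The values $q_0,\dots,q_R$ are distinct.
- For every $i$, the partial derivatives of $\Psi_i$ are independent at the point $s_k=\Delta_k$ $(k\ge i)$, $s_{i-1}=0$.

There are at most $R+2$ factors in (5), and $p_{i-1}/2\ne p_i$. By Lemma 2, all $q$ outside the zero set of a nonzero polynomial in $\Delta_1,\dots,\Delta_R$ are generic.

The gradient of a free energy at $q$ is fixed by $H$, so it lies in $\mathcal L$ and is determined by the restriction of $F$ to $\mathcal L$. For generic $q$, the condition on $\Psi_0$ makes $q\mapsto S(\Gamma)\in\mathcal G_\ell$ an immersion at $q$. By Lemma 1 and (3), its coordinates are restrictions of free energies of degree at most $\ell$. Their gradients therefore span $\mathcal L$, and $d_1(q)\le\ell$.

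Conversely, let $1\le d<\ell$. By (3), a free energy of degree at most $d$ restricts on $\mathcal L$ to a polynomial function of $S(\Gamma)\in\mathcal G_d$. Since $\sum_k\Delta_k=0$, the signature lies in the subgroup $S_a=0$, of dimension $\Lambda(d)-1\le R$. The gradients cannot then span $\mathcal L$. Hence $d_1(q)=\ell$.

| degree $d$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $\Lambda(d)-2$ | 3 | 6 | 12 | 21 | 39 | 69 | 125 | 224 |

*Table 1: The largest $R$ for which degree $d$ allows every gradient in $\mathcal L$ at a generic $q$.*

An *$r$-index covariant* is an $S_n$-equivariant polynomial map from $\mathcal Q$ to the functions of $r$ replica indices.

**Lemma 3.** *If $q$ is generic, every $H$-invariant function of $r\ge1$ indices is the value at $q$ of a covariant of degree at most $(r-1)(\ell-1)$.*

*Proof.* Gradients of free energies of degree at most $\ell$, together with the identity matrix, give each $J_k$ as the value of a covariant of degree at most $\ell-1$.

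Given the overlap matrix $\omega$ of an $r$-tuple, choose a spanning tree on $\{1,\dots,r\}$ of maximal total overlap. By maximality and ultrametricity, $\omega_{st}$ is the least overlap on the tree path from $s$ to $t$. So the product of the $r-1$ factors $J_{\omega_{st}}(\alpha_s,\alpha_t)$ over the tree edges is the indicator that $\alpha_s\cap\alpha_t\ge\omega_{st}$ for all $s,t$. These indicators are related to the indicators of the orbits by a unitriangular matrix. ∎

We now prove the lower bound in part (c). Let all ratios equal $\nu$ and let $q_k=1-p_k/n$. Then $\Delta_k=(\nu-1)p_k/n$ for $1\le k\le R$. Let $\Gamma_{>k}$ and $\Gamma_{\le k}$ be the parts of $\Gamma$ with the indicated labels. For $1\le k\le R$,
$$S(\Gamma_{>k-1})=S(\Gamma_{>k})\,e^{\Delta_kX_k},\qquad S(\Gamma_{\le k-1})=e^{-\Delta_kX_k}S(\Gamma_{\le k}).$$

We claim that on $0\le k\le R$ both $S_w(\Gamma_{>k})$ and $S_w(\Gamma_{\le k})$ are polynomials in $p_k$ of degree at most $2|w|$. By induction on $|w|$, the difference between the values at $k-1$ and $k$ is such a polynomial, without constant term. These differences telescope, because $p_k^j=(p_{k-1}^j-p_k^j)/(\nu^j-1)$. This proves the claim.

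By (4) with $r=2$, the entry at overlap $k$ of the gradient of a free energy of degree $d\ge1$ is a polynomial in $p_k$ of degree at most $2d-2$. Spanning $\mathcal L$ requires $2d-1\ge R+1$. Thus $d_m(q)\ge d_1(q)\ge R/2+1$.

### 3.3 Generalization to $m>1$

**The lower bound.** For $F=Z_G$, the vertex $F_m$ is a sum over the choices of $m$ edges of $G$. Each term has the form
$$\sum_\alpha Z_{G'}(q;\alpha_1,\dots,\alpha_{2m})\,y_{\alpha_1\alpha_2}\cdots y_{\alpha_{2m-1}\alpha_{2m}},$$
where $G'$ is $G$ with the chosen edges removed and their ends made terminals. By (4), on each shape all these coefficient functions lie in the span of at most
$$\sum_{t\le d}(t+1)^{2m-1}2^t\le2(d+1)^{2m-1}2^d$$
fixed functions. This bounds $\dim U_m(q,d)$.

Given $0\le k_1<\dots<k_{2m-1}\le R$, take a replica $\beta$ and replicas $\alpha_s$ with $\alpha_s\cap\beta=k_s$. Pair these $2m$ replicas to form a monomial in $y$. The set $\{k_s\}$ is the set of overlaps among its replicas, so different sets give monomials in different $H$-orbits. The orbit sums are linearly independent, and part (a) follows.

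**The upper bound.** Let $q$ be generic. We build a free energy by multiplying $m$ covariants that vanish at $q$ and contracting them with a covariant from Lemma 3. Each summation index beyond the first costs about $\ell$ in degree. We must therefore keep the cost of each factor, its own degree included, to about $2\ell$.

We use three kinds of factor. Differentials at $q$ are denoted by $D$.

1. $N_{\alpha\beta}$ is the gradient of
$$\sum_{\alpha,\beta,\gamma}\big[(x_{\alpha\beta}-x_{\alpha\gamma})(x_{\alpha\beta}-x_{\beta\gamma})(x_{\alpha\gamma}-x_{\beta\gamma})\big]^2 . \tag{6}$$
It has degree 5, and it vanishes at $q$ because every bracket does.

2. $N^G_\gamma=Z_G(x;\gamma)-\tau_G(\Gamma)$, for connected $G$ with one terminal and at most $\ell$ edges.

3. $N^k_{\alpha\beta}=\chi^k_{\alpha\beta}(x)\,(x_{\alpha\beta}-q_k)$ for $0\le k\le R$. Here $\chi^k$ is a covariant of degree at most $\ell-1$ whose value at $q$ is the indicator of $\alpha\cap\beta=k$. Then $DN^k(y)_{\alpha\beta}=y_{\alpha\beta}$ whenever $\alpha\cap\beta=k$.

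The third kind, with two indices and degree $\ell$, is too expensive as it stands. The next two lemmas show that it is needed only on a small subspace, where half of its indices can be removed.

Let $\mathcal B$ consist of those $y\in\mathcal Q$ whose entries at overlap $k$ depend only on the $(k+1)$-blocks of the two indices, for every $k$. Put
$$\mathcal K=\Big\{y\in\mathcal B:\ \sum_{\alpha:\,\alpha\cap\beta=k}y_{\alpha\beta}=0\ \text{ for all }\beta,k\Big\}.$$
This is the family $R_1=t_1'\oplus\dots\oplus t_R'\oplus t_R$ in the classification of [3].

**Lemma 4.** *Let $C(\alpha,\beta,\gamma_1,\dots,\gamma_s)$ be $H$-invariant. There are $H$-invariant functions $C_t$ such that, for all $\kappa\in\mathcal K$,*
$$\sum_\alpha C(\alpha,\beta,\gamma_1,\dots,\gamma_s)\,\kappa_{\alpha\beta}=\sum_{t=1}^sC_t(\beta,\gamma_1,\dots,\gamma_s)\,\kappa_{\gamma_t\beta}.$$

**Lemma 5.** *For generic $q$, the common kernel $\mathcal K'\subset\mathcal Q$ of $DN$ and all the $DN^G$ is contained in $\mathcal K$.*

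Call $P\in U_m$ *short* if it has the form
$$P(y)=\sum_{\alpha_1,\dots,\alpha_r}C(\alpha_1,\dots,\alpha_r)\ \underbrace{\prod DN(y)_{\cdot\cdot}}_{m_1\text{ factors}}\ \underbrace{\prod DN^{G}(y)_{\cdot}}_{m_2\text{ factors}}\ \underbrace{\prod y_{\cdot\cdot}}_{m_3\text{ factors}} \tag{7}$$
with $C$ invariant under $H$ and $r\le2m_1+m_2+m_3$. Each dot stands for one of the summation indices, and the graph $G$ may vary from factor to factor.

*Short vertices span $U_m$.* Let $I$ be the ideal generated by the components of $DN(y)$ and of the $DN^G(y)$. It contains every linear form vanishing on $\mathcal K'$. Let $P\in U_m\cap I^j$ with $0\le j\le m$. Then $P$ is a sum of expressions of the form (7) with $m_1+m_2=j$ and a separate index for each dot. Averaging over $H$ makes their coefficients invariant.

Let $\kappa$ be the orthogonal projection of $y$ on $\mathcal K'$. The entries of $y-\kappa$ lie in $I$. So modulo $I^{j+1}$ we may replace $y$ by $\kappa$ in the last $m_3$ factors, and $\kappa\in\mathcal K$ by Lemma 5.

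If some index fills only one dot, and that dot belongs to a factor $\kappa$, remove the index by Lemma 4. This leaves the first $m_1+m_2$ factors unchanged, and no other index loses an occurrence. Repeat as long as possible. In each resulting term, an index absent from the first $m_1+m_2$ factors fills at least two of the remaining $2m_3$ dots. Hence $r\le2m_1+m_2+m_3$.

Replacing $\kappa$ by $y$ again, we find that $P$ is a sum of short vertices and an element of $U_m\cap I^{j+1}$. Since $U_m\cap I^{m+1}=0$, the claim follows.

*Every short vertex is the leading term of a free energy of low degree.* Split (7) according to the overlaps of the $m_3$ index pairs in the last product. Overlap $R+1$ contributes nothing. In each part make these replacements:

- Replace $DN$ and $DN^G$ by $N$ and $N^G$.
- Replace a factor $y$ at overlap $k$ by $N^k$.
- Replace the coefficient by a covariant from Lemma 3.

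The sum of the parts is a free energy $F$ with $F(q+y)=P(y)+O(|y|^{m+1})$. Its degree is at most
$$(2m_1+m_2+m_3-1)(\ell-1)+5m_1+\ell(m_2+m_3)\le(2m-1)(\ell-1)+5m .$$
This bound increases with $m$. We can therefore prescribe $F_0,F_1,\dots,F_m$ one after another, which proves part (b).

Finally, suppose only that the $q_k$ are distinct. Lagrange interpolation gives covariants $\chi^k$ of degree $R$, so Lemma 3 holds with $R$ in place of $\ell-1$. The last construction, with $m_3=m$ and $r=2m$, gives degree at most $(2m-1)R+m(R+1)$. This completes the proof of the Theorem. ∎

## 4 Discussion

According to [2, 3], an ultrametric matrix is specified by $R+2$ symmetric blocks of size $R+1$ and by its replicon eigenvalues. At a generic Parisi matrix, part (b) allows all these data to be chosen independently, together with $F_1=0$, in degree $3\ell+7$. For $d\le(3-\varepsilon)\log_2R$, part (a) confines the Hessians at any fixed $q$ to a subspace of dimension at most $R^{3-\varepsilon+o(1)}$, in a space whose dimension has order $R^3$. Letting $q$ vary adds only $R+1$ parameters, so almost all ultrametric matrices are still missed when $R$ is large.

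The growth rate $2^d$ in part (a) is also sharp below the threshold. For large $d$, let $\ell'$ be the largest integer with $(2m-1)(\ell'-1)+5m\le d$, and put $R'=\min(R,\Lambda(\ell')-2)$. By omitting block sizes we find a generic $R'$-step matrix $q'$ inside $\mathcal L$, and the Theorem gives $\dim U_m(q',d)\ge\binom{R'+1}{2m-1}$. This dimension is the rank of a matrix that depends polynomially on the base point. So for $q$ outside a proper algebraic subset of $\mathcal L$,
$$\dim U_m(q,d)\ge C_m^{-1}\min\big(R^{2m-1},\,2^d/d^{2m-1}\big).$$

The threshold persists at $n=0$, in the following sense. When all ratios are at least $2m$, the components of $F_0,\dots,F_m$ are indexed by overlap patterns that do not depend on the block sizes. By (2), each component for $F=Z_G$ is a polynomial in the $p_k$ and $q_k$. These polynomials define the vertices for real block sizes. A free energy of degree at most $d$ then means any linear combination of the $Z_G$ with at most $d$ edges, connected or not.

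**Proposition.** *With these definitions, part (a) holds for all real block sizes. At $n=0$, the bound $d_m\le(2m-1)(\ell-1)+5m$, and hence (1), holds for all real $(p_1,\dots,p_R,q)$ outside the zero set of a nonzero polynomial.*

The proof is in Appendix C. It covers almost every point of the physical region $0<p_1<\dots<p_R<1$.

Our construction gives no control on the size of the coupling constants as $R$ grows, and it does not impose stationarity with respect to the $p_k$. It is therefore compatible with the Ward identities of [4], which concern a regular limit $R\to\infty$. For $m\ge2$ we have not determined the $\log\log R$ term in (1).

## Appendix A. Iterated integrals of polygons

**Proof of Lemma 1.** Let $\mathcal T_d$ be the span of the $\tau_G$ with $d$ edges, regarded as functions of a polygon starting at the origin. Gluing two graphs at a vertex shows that $\mathcal T_d\mathcal T_{d'}\subset\mathcal T_{d+d'}$. A single loop gives $\xi(1)\in\mathcal T_1$.

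Let $G$ be connected, with two distinct marked vertices. When its edges are scanned in order of time, call the edge that first connects the marked vertices the *pivot*. Define $\varphi_G(t)$ as the integral for $\tau_G$ with the time of the pivot fixed at $t$ and the pivot's own factor omitted, summed over the possible pivots. Let $G^*$ be $G$ with the marked vertices identified. This identification changes the letter of the pivot from $b$ to $a$ and changes no other letter. Therefore
$$\int_0^1\varphi_G\,\mathrm d\eta=\tau_G,\qquad\int_0^1\varphi_G\,\mathrm d\xi=\tau_{G^*}. \tag{8}$$

Add an edge in series with $G$. The new pivot is the later of the new edge and the old pivot, so $\varphi_G$ becomes
$$O_b\varphi_G:=\eta\,\varphi_G+\int_0^t\varphi_G\,\mathrm d\eta .$$
Add instead an edge in parallel. The earlier of the two is the pivot, the later closes a cycle, and the other letters are unchanged. So $\varphi_G$ becomes
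$$(\xi(1)-\xi)\varphi_G+\int_t^1\varphi_G\,\mathrm d\xi=\xi(1)\varphi_G+\tau_{G^*}-O_a\varphi_G,$$
where $O_a\varphi:=\xi\varphi+\int_0^t\varphi\,\mathrm d\xi$.

Let $\mathcal M_d$ be the span of the products $\tau\varphi_G$, with $\tau\in\mathcal T_j$ and $G$ having $d+1-j$ edges. A single edge gives $1\in\mathcal M_0$. The two formulas above show that $O_a$ and $O_b$ map $\mathcal M_{d-1}$ into $\mathcal M_d$.

Let $S_w(t)$ be the iterated integral along the part $[0,t]$ of the polygon. We show by induction that $S_w(t)\in\mathcal M_{|w|}$. For a letter $c$, let $T(wc)$ be the sum of the words obtained by inserting $c$ in every position of $w$. Splitting the domain of integration gives
$$O_cS_w(t)=S_{(T+1)(wc)}(t).$$
It suffices to show that $T+1$ is invertible on the span of the words of length $d$.

This follows from the known spectrum of the top-to-random shuffle [14], and we recall the argument. Let $T_j$ remove the last $j$ letters and reinsert them one by one in all possible ways, with $T_0=1$ and $T_{d+1}=0$. The last letter of a resulting word is either one of these $j$ letters or the last of the others. Hence $TT_j=jT_j+T_{j+1}$. It follows that $T(T-1)\cdots(T-d)=0$, so $-1$ is not an eigenvalue.

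Integrating $S_w(t)\in\mathcal M_{|w|}$ and using (8), we obtain $S_{wa},S_{wb}\in\mathcal T_{|w|+1}$. ∎

**Proof of Lemma 2.** This is the standard dimension argument of control theory [15]; see [16] for related results on signatures. The variables $s_1$ and $s_h$ only multiply all partial derivatives by invertible elements on the left and on the right. So it suffices to find one point where the derivatives are independent.

We use induction on $h$, the case $h=1$ being clear. The first $h-1$ factors embed some open set as a submanifold $\Sigma\subset\mathcal G_d$ of dimension $h-1$. The left-invariant vector field $Y_{h-1}$ is tangent to $\Sigma$. If the $h$ derivatives were dependent everywhere, then setting $s_h=0$ would show that $Y_h$ is tangent to $\Sigma$ too. All iterated brackets of the two fields would then be tangent. These span the Lie algebra, so $h-1\ge\Lambda(d)$, a contradiction. ∎

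## Appendix B. Reduction to the family $R_1$

**Proof of Lemma 4.** Fix $\beta,\gamma_1,\dots,\gamma_s$ and $k\le R$. The set $\{\alpha:\alpha\cap\beta=k\}$ is a union of $(k+1)$-blocks $B$. On each of them $\kappa_{\alpha\beta}$ has a constant value $\kappa_B$, and $\sum_B\kappa_B=0$.

Put $c_B=\sum_{\alpha\in B}C(\alpha,\beta,\gamma_1,\dots,\gamma_s)$. The blocks containing no $\gamma_t$ are permuted transitively by the stabilizer of $(\beta,\gamma_1,\dots,\gamma_s)$. So $c_B$ has a common value $c^*$ on them; put $c^*=0$ if there are none. Then
$$\sum_Bc_B\kappa_B=\sum_B(c_B-c^*)\kappa_B,$$
and only blocks containing some $\gamma_t$ contribute on the right. For each such block set $C_t=c_B-c^*$, where $t$ is the least index with $\gamma_t\in B$. Do this for every $k$, and set the remaining $C_t$ equal to zero. The construction is $H$-invariant. ∎

**Proof of Lemma 5.** Let $y\in\mathcal K'$.

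*Step 1: $y\in\mathcal B$.* The operator $DN$ is the Hessian of the sum of squares (6). Its kernel is the common kernel of the differentials of the brackets. For $\alpha\ne\beta$ with $\alpha\cap\beta>\alpha\cap\gamma$, that differential is
$$(q_{\alpha\beta}-q_{\alpha\gamma})^2\,(y_{\alpha\gamma}-y_{\beta\gamma}).$$
The $q_k$ are distinct, so $y_{\alpha\gamma}=y_{\beta\gamma}$ for all such triples. This says that $y\in\mathcal B$.

*Step 2: decomposition of $y$.* For a function $u$ of one replica put
$$[u,k]_{\alpha\beta}=\tfrac12(u_\alpha+u_\beta)J_k(\alpha,\beta).$$
Let $V_0$ be the space of constants. For $1\le i\le R+1$, let $V_i$ be the space of functions of the first $i$ digits with zero sum over the $i$-th digit. The space of all functions is the direct sum of the $V_i$.

On a $k$-block with $\nu$ sub-blocks, $y$ defines a symmetric function on pairs of distinct sub-blocks. The function $u_B+u_{B'}$ has row sums $(\nu-2)u_B+\sum_{B'}u_{B'}$, and these can be prescribed freely because $\nu>2$. Hence
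$$y=\kappa+\sum_{k=0}^R\big([u^k,k]-[u^k,k+1]\big),$$
with $\kappa\in\mathcal K$ and $u^k$ constant on $(k+1)$-blocks. Regrouping gives
$$y=\kappa+\sum_{i=0}^{R+1}\ \sum_{k=\max(i-1,0)}^{R+1}[u^{ik},k],\qquad u^{ik}\in V_i . \tag{9}$$
We must show that all $u^{ik}$ vanish. The individual terms of (9) may have nonzero diagonals, so we regard $Z_G$ as a polynomial on all symmetric matrices.

We have $DN^G(\kappa)_\gamma=\sum_{\alpha,\beta}C(\alpha,\beta,\gamma)\kappa_{\alpha\beta}$ with $C$ invariant under $H$. By Lemma 4 this equals $\sum_\beta C_1(\beta,\gamma)\kappa_{\gamma\beta}$. That sum is zero, because $C_1$ depends only on $\beta\cap\gamma$.

*Step 3: the remaining terms.* Let $u\in V_i$ and $k\ge i-1$. Call the terminal of $G$ its root. Expand $DN^G([u,k])_\gamma$ as in Section 3.1. We get a sum over a marked edge $e$ and a labelling $f$ with $f(e)=k$.

The maps $\phi$ contributing to $f$ form a product set over the digits. The average of $u_{\phi(v)}$ over this set is $u_\gamma$ if $v$ lies in the root component of $(V,E_i)$. Otherwise it is zero, because the $i$-th digit of $\phi(v)$ is then uniform and independent of its other digits. Thus $DN^G([u,k])=c_G(i,k)\,u$, where
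$$c_G(i,k)=\sum_{(e,f):\,f(e)=k}\theta(e,f)\prod_{e'\in\Theta}p_{f(e')}\prod_{e'\ne e}\Delta_{f(e')} . \tag{10}$$
Here $\theta(e,f)$ is half the number of ends of $e$ in the root component of $(V,E_i)$.

Let $c^\circ_G(i,k)$ be the part of (10) in which all edges other than $e$ have labels at least $i$. In this part $\theta=1$, except that $\theta=\frac12$ when $k=i-1$ and $e$ is a bridge. When $k=i-1$, the edge $e$ is scanned last, so it belongs to $\Theta$ exactly when it is a bridge. The effect of $\theta$ is therefore to replace $p_{i-1}$ by $p_{i-1}/2$. Consequently
$$c_G^\circ(i,k)=\frac{\partial\tau_G}{\partial s_k}, \tag{11}$$
where $\tau_G$ is evaluated on the polygon whose sides are the exponents in (5), at $s_j=\Delta_j$ $(j\ge i)$, $s_{i-1}=0$.

*Step 4: triangularity.* For $i=0$ we have $c_G=c_G^\circ$. For $i\ge1$, group the terms of (10) with $\theta>0$ according to the root component $G'$ of $(V,E_i\cup\{e\})$. This component contains $e$. Once $G'$ is fixed, two choices remain, and they are independent:

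- a pair $(e,f|_{G'})$ of the kind counted in $c^\circ_{G'}(i,k)$;
- labels on the other edges, with every such edge that touches $G'$ labelled at most $i-1$.

The component counts in (2) satisfy $c_j(G)=c_j(G')+c_j(G/G')$, where $G/G'$ is rooted at the contracted vertex. For $j\ge i$ this holds because no other edge of $E_j$ touches $G'$. For $j<i$ it holds because all edges of $G'$ lie in $E_j$. So the weight factorizes, and
$$c_G(i,k)=\sum_{G'}\lambda_i(G,G')\,c^\circ_{G'}(i,k),\qquad\lambda_i(G,G)=1. \tag{12}$$
The sum runs over connected subgraphs containing the root, and the coefficients $\lambda_i$ do not depend on $k$.

*Step 5: conclusion.* Apply $DN^G$ to (9) and take the component in $V_i$. This gives $\sum_kc_G(i,k)\,u^{ik}=0$ for every connected rooted $G$ with at most $\ell$ edges. By (12) and induction on the number of edges, the same holds with $c_G^\circ$ in place of $c_G$. By (11) and Lemma 1,
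$$\sum_ku^{ik}_\gamma\,\frac{\partial\Psi_i}{\partial s_k}=0\qquad\text{for every replica }\gamma.$$
Since $q$ is generic, all $u^{ik}$ vanish. Hence $y=\kappa\in\mathcal K$. ∎

## Appendix C. Generalization to real block sizes

Formula (4) was obtained by rearranging the polynomial weights (2), so it holds for real block sizes. Part (a) follows as before.

For the upper bound put $d=(2m-1)(\ell-1)+5m$. Consider the matrix whose columns list the components of $F_0,\dots,F_m$ for $F=Z_G$, where $G$ has at most $d$ edges and no isolated vertices. Its entries are polynomials in the $p_k$ and $q_k$.

Choose integer ratios at least $\max(4,2m)$ and a generic $q$ with $q_0=0$. This is possible because genericity restricts only $\Delta_1,\dots,\Delta_R$. By part (b), the matrix has full row rank at this point.

Now vary $n=p_0$ alone. The column space is spanned by the expansions, up to order $m$, of the products
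$$\prod_t\big(Z_{G_t}-n\,\tau_{G_t}(\Gamma)\big),$$
where the $G_t$ are connected and have at most $d$ edges in total. The empty product is included. Leibniz's rule applies to these expansions, since it is a polynomial identity in the block sizes.

Each factor vanishes at $q$. Its derivatives are sums over graphs in which every component contains a terminal, so $c_0=0$ in (2). Then $n$ enters only through edges labelled 0, and these carry the factor $\Delta_0=q_0=0$. The column space is therefore independent of $n$.

In particular the matrix has full row rank at a point with $n=0$. Some maximal minor is thus a nonzero polynomial on the hyperplane $n=0$, which proves the Proposition. ∎
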